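\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\peq}{\mathrel{+\!\!=}}
\newcommand{\er}[1]{{#1}^{\circ}}
\newcommand{\LC}{Linear~C}

\title{Gathers Transpose to Gathers\\[4pt]
\large Reverse-Mode AD over Immutable Arrays with Constant Expected Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse-mode automatic differentiation (AD) turns reads into writes: the transpose of indexing an array is adding into it. Work-preserving AD systems for languages with data-dependent indexing therefore rely on mutation, an accumulation effect, or a scatter primitive. Must they?

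We show that they need not, if randomness may affect the running time. We define a strict, untyped, purely functional language of linear computations with recursion, closures, conditionals, and nested immutable arrays. Its only array operations are tabulation, indexing, and length. Our main result is that this language is closed under transposition, with constant expected overhead in work and linear growth in code size. The transposed program takes an array of random words as an ordinary argument, and its result is exact over the reals for every value of that argument. If $S$ is the source work plus the input and output lengths, the transposed work is $O(S)$ except with probability $e^{-S/\ln S}$. Composing with forward mode gives reverse-mode AD with the same bounds, away from branch boundaries and singularities of the primitives.

The main ingredient is an algorithm that groups $N$ items by keys from a range of size $K$, in $O(N+K)$ expected work and polylogarithmic span, using none but those three array operations. The constants are large, and the results are asymptotic.
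\end{abstract}

\section{Introduction}

Numerical programs spend much of their time looking things up. A language model fetches one embedding per token, a finite-element code fetches the corners of each cell, and a sparse matrix-vector product fetches one coordinate per nonzero. Each lookup takes constant time and modifies nothing. In the gradient program, however, each lookup becomes an update at an address that is known only at run time.

Purely functional array languages have no such operation. They can imitate it by sorting or with balanced trees, at a logarithmic cost that breaks the usual promise of reverse mode. So they grow a new feature. Dex has an accumulation effect~\cite{dex}, Futhark has accumulators~\cite{futhark}, and other systems take scatter as a primitive~\cite{dualarrays}. Efficient CHAD removes its last logarithmic factors with mutable updates~\cite{chad}.

Is the new feature necessary? Radul et al.~\cite{yolo} make the question precise. They split reverse mode into forward differentiation, unzipping, and transposition, and only the last of these reverses the flow of data. Their language, Linear~A, is pure and is closed under work-preserving transposition. But it has no control flow, no function values, and no arrays of run-time size, and they leave all three for future work. What we want to know is whether closure survives these additions, or whether transposition eventually forces a language to contain an indexed write.

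We prove that closure survives, with a work bound that holds in expectation and with overwhelming probability. The reason is that one scatter can do the job of two, with the help of a few extra reads. Applied recursively, this observation removes every scatter.

Our contributions are the following.
\begin{itemize}
\item We define \LC, a strict, untyped, Turing-complete, higher-order array language with an opaque sort of linear scalars (Section~\ref{sec:lang}). Indexing and sharing cost $O(1)$. Functions and branches pay for the variables passed to them.
\item We program grouping by integer keys in \LC, with linear expected work and polylogarithmic span (Section~\ref{sec:group}). Scatter-add, histograms, permutation inversion, and sparse matrix transposition follow. We know of no earlier linear bound for these problems from tabulation and indexing alone.
\item We give a transposition transformation from \LC\ to itself (Section~\ref{sec:transpose}). Its result is always correct, and it preserves expected work and code size up to absolute constants. Reverse-mode AD follows at every point where the source run is locally stable and its primitives are differentiable (Section~\ref{sec:ad}).
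\end{itemize}
Randomness enters only through one read-only argument, the \emph{seed}. We do not know how to obtain the linear bound without it.

\section{Preliminaries}

\subsection{Gather and Scatter}

An array $k$ of $N$ keys from $\{0,\dots,K-1\}$ defines two linear maps,
\[
\kw{gather}_k(x)_i=x_{k[i]}
\qquad\text{and}\qquad
\kw{scatter}_k(y)_j=\sum_{i\,:\,k[i]=j}y_i .
\]
They are transposes of each other, since $\dotp{\kw{gather}_k(x)}{y}=\dotp{x}{\kw{scatter}_k(y)}$. Gather is a single tabulation, because output $i$ knows where to look. In a scatter, output $j$ does not know which inputs belong to it. Any work-preserving transposition must nevertheless compute it in $O(N+K)$ work.

\subsection{Two Inverses for the Price of One}\label{sec:idea}

When the keys form a permutation, scattering amounts to inverting it. Composing two permutations is only a gather. Now for permutations $p$ and $q$ of the same set,
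\begin{equation}\label{eq:batch}
p^{-1}=(q\circ p)^{-1}\circ q,
\qquad
q^{-1}=p\circ(q\circ p)^{-1}.
\end{equation}
So one inversion and three gathers give two inverses. This is Montgomery's batch inversion trick~\cite{montgomery}, read in the symmetric group.

We will apply \eqref{eq:batch} to two parts of a single key array. The parts are not permutations, so only some items are recovered. We will show that the number recovered exceeds the size of the one remaining scatter by a constant fraction of $N$. That is enough to make a recursion converge geometrically.

\subsection{Concentration}

We use Hoeffding's inequality~\cite{hoeffding} in the following form. Let $X_1,\dots,X_t\in\{0,1\}$ satisfy $\Pr[X_q=1\mid X_1,\dots,X_{q-1}]\le p_q$ for constants $p_q$. Then for $u>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\sum_q X_q\ge\sum_q p_q+u\Big]\le e^{-2u^2/t}.
\end{equation}
The dependent case reduces to the independent one by stochastic domination.

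\section{Notation Reference}

As in~\cite{yolo}, a \textbf{dot} ($\dot x$) marks linear data and a \textbf{double dot} ($\ddot x$) marks cotangents. We write $[n]$ for $\{0,\dots,n-1\}$ and $a[i]$ for an array entry. Constants in $O(\cdot)$ are \textbf{absolute}, depending neither on the program nor on its input, except that in Section~\ref{sec:ad} they also depend on the derivative rules of the primitives.

\section{Language}\label{sec:lang}

\subsection{Syntax}

Figure~\ref{fig:syntax} defines \LC. A program is a finite set of mutually recursive definitions. Each body is a straight-line sequence of bindings to distinct names, and every operand is a variable. Evaluation is strict. An operand of the wrong sort, or an index out of range, makes evaluation stick. When we say that a call \emph{terminates}, we mean that it returns a value.

\begin{figure}[t]
\centering\small
\begin{tabular}{rcll}
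$v$ & $::=$ & integer $\mid$ real $\mid$ linear scalar & atoms\\
& $\mid$ & $(v_0,v_1)\mid[v_0,\dots,v_{n-1}]\mid\kw{clos}(f,v_0)$ & compound values\\[5pt]
$s$ & $::=$ & $l\mid\kw{op}(x)\mid\kw{op}(x,y)$ & non-linear literals and primitives\\
& $\mid$ & $\dot0\mid x\dotplus y\mid c*x$ & linear zero, sum, and scaling by a real $c$\\
& $\mid$ & $\kw{pair}(x,y)\mid\kw{fst}(x)\mid\kw{snd}(x)$ & pairs\\
& $\mid$ & $\kw{select}(b,x,y)$ & $x$ if the integer $b$ is nonzero, else $y$\\
& $\mid$ & $\kw{clos}(f,x)\mid\kw{apply}(c,x)$ & closures\\
& $\mid$ & $\kw{build}(n,c)\mid\kw{index}(a,i)\mid\kw{length}(a)$ & immutable arrays\\[5pt]
\multicolumn{3}{l}{$\kw{def}\ f(e,x)=\ z_1:=s_1;\ \dots;\ z_p:=s_p;\ \kw{return}\ u$} & definitions
\end{tabular}
\caption{Values, statements, and definitions of \LC. The \emph{components} of a compound value are its $v_i$, and its \emph{width} is their number.}
\label{fig:syntax}
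\end{figure}

If $c=\kw{clos}(f,e)$, then $\kw{apply}(c,x)$ calls $f(e,x)$, and $\kw{build}(n,c)$ returns the array of the results of $f(e,0),\dots,f(e,n-1)$. Each primitive $\kw{op}$ has a fixed signature over integers and reals. The primitives include integer arithmetic, division with remainder, and comparison. The real primitives can be chosen freely.

A conditional selects one of two closures and applies it. Sums, lists, and trees are tagged pairs, and loops are recursive functions. We use these encodings without comment.

\subsection{Cost Model}\label{sec:cost}

The \emph{work} of a call is $1$, plus the number of statements in its body, plus the work of all calls made by its $\kw{apply}$ and $\kw{build}$ statements. Its \emph{span} is defined in the same way, except that a $\kw{build}$ contributes only the maximum over its calls. This is the usual cost of a strict language that passes compound values by reference. An implementation writes each heap object once, when it is allocated.

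Two choices deserve comment. First, using a value twice or not at all is free, whatever its size. Linear~A charges for every scalar dropped, which here would make one lookup cost as much as the whole array. Second, branches are top-level functions, so passing $t$ variables to a branch costs $\Theta(t)$. Closure-converting a language with nested scopes into this form can cost a factor that depends on the number of variables in scope, though not on the input. Our bounds are relative to the converted program.

\subsection{Linearity}

No statement turns a linear scalar into an integer or a real. Consider two calls whose arguments differ only in the values of their linear scalars. By induction along the runs, they execute the same statements and compute the same integers and reals. Each linear scalar they compute is the same linear combination of their linear inputs. This justifies the following definition.

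\begin{definition}\label{def:instance}
An \emph{instance} of a program is a triple $(f,e,n)$ such that $e$ contains no closures or linear scalars, and $f(e,\dot x)$ terminates on arrays $\dot x$ of $n$ linear scalars, returning an array of linear scalars. The work $W$ and the output length $m$ do not depend on $\dot x$, and $f(e,\dot x)=A\dot x$ for some $A\in\R^{m\times n}$. We call $A$ the \emph{matrix} of the instance and $S=W+n+m+2$ its \emph{size}.
\end{definition}

Only the top-level interface is restricted. During a run, linear scalars may be stored in shared trees and nested arrays, or captured by closures.

\subsection{Library}

Mapping, slicing, and concatenating two arrays are single $\kw{build}$s. We need three more routines.

\begin{lemma}\label{lem:lib}
On inputs of length $N$, the following can be programmed in \LC\ with $O(N+1)$ work: (a) prefix sums; (b) filtering an array by a constant-work predicate; (c) converting a list to an array. The first two have span $O(\log^2(N+2))$.
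\end{lemma}

\begin{proof}
The cases $N\le1$ are trivial. For (a), add adjacent pairs, recur on the array of half the length, and build the answer from the two arrays~\cite{ladner}. For (c), pair up adjacent list elements, padding if necessary, convert the list of pairs recursively, and build the answer by projection.

For (b), let $P[i]$ count the kept entries in positions $0,\dots,i$, and let $t=P[N-1]$. We may assume $t>0$. The kept entry of rank $q\in[t]$ is at $\pi(q)=\min\{i:P[i]>q\}$. For $h=\lceil\log_2N\rceil,\dots,0$ we tabulate $\pi$ on the multiples of $2^h$. The first table needs one binary search. In each later table, the even multiples are copied. An odd multiple $q$ is found by binary search between $\pi(q-2^h)$ and $\pi(q+2^h)$, using $N$ if the latter is undefined.

Table $h$ has $O(N/2^h)$ entries, and the lengths $\gamma$ of its search intervals sum to at most $N$. A search costs $O(1+\log\gamma)=O(1+h+\gamma/2^h)$. So the table costs $O((h+1)N/2^h)$, and these costs sum to $O(N)$. Each table has span $O(\log N)$.
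\end{proof}

\section{Grouping}\label{sec:group}

Let $k$ be an array of $N$ keys from $[K]$, where $K\ge1$. We call the elements of $[N]$ \emph{items}. A \emph{grouping} of $k$ is an array $G$ of $K$ arrays, in which $G[j]$ lists each item $i$ with $k[i]=j$ exactly once, in any order.

Figure~\ref{fig:group} computes a grouping. Its core has three recursive calls. The first handles a sample of about $N/20$ items, and is used to spread the items over \emph{slots} so that few of them share one. The second handles the composite in \eqref{eq:batch}. It has only $N/4$ items, yet it almost always locates at least $2N/5$. The third handles the remaining items, at most $3N/5$ of them. Since $\frac1{20}+\frac14+\frac35<1$, the total work is linear.

\begin{figure}[t]
\small
\hrule\medskip
$\kw{group}(k,K,d)$, where $N=\kw{length}(k)$, $\eps=1/2000$, and $\eta=\eps^2/20$.

\medskip
\textbf{Base} (if $K=1$). Return the single group $[0,\dots,N-1]$.

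\smallskip
\textbf{Halve} (else if $d=0$ or $K>\eta N$). Let $k'[i]=\lfloor k[i]/2\rfloor$ and $H=\kw{group}(k',\lceil K/2\rceil,d)$. Return $G$, where $G[j]$ is obtained by filtering $H[\lfloor j/2\rfloor]$ for the items with key $j$.

\smallskip
\textbf{Core} (otherwise). Reserve the next $3N/\eps$ seed words. Let $r=\lceil N/20\rceil$ and $a=\lfloor N/4\rfloor$.
\begin{enumerate}\itemsep2pt
\item \emph{Sample.} Draw $r$ items from $[N]$, with replacement. Group their keys recursively, with range $K$ and fuel $d-1$. Let $c_j$ be the length of group $j$.
\item \emph{Spread.} Give key $j$ a block of $\ell_j=1+20c_j/\eps$ slots, starting at $o_j=\sum_{j'<j}\ell_{j'}$. Let $L=\sum_j\ell_j$. For each item $i$, let its slot $\sigma[i]$ be $o_{k[i]}$ plus a draw from $[\ell_{k[i]}]$.
\item \emph{Link.} For each slot $s\in[L]$, let $g[s]$ be $a$ plus a draw from $[N-a]$. For each item $i<a$, let
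\[\tau[i]=\sigma[g[\sigma[i]]].\]
Let $R=\kw{group}(\tau,L,d-1)$. Let $\kw{lead}[s]$ be the first entry of $R[s]$, or $\bot$ if there is none.
\item \emph{Decode.} Build an array $F$ of length $2L$ by
\begin{align*}
F[2s]&=g[\sigma[i]] &&\text{if } i=\kw{lead}[s]\ne\bot,\\
F[2s+1]&=i &&\text{if } i=\kw{lead}[\sigma[g[s]]]\ne\bot\text{ and }\sigma[i]=s,
\end{align*}
with $\bot$ in all other positions.
\item \emph{Retry.} Let $U$ be the array of items $i$ that equal neither $F[2\sigma[i]]$ nor $F[2\sigma[i]+1]$. The call \emph{fails} if $U$ has more than $3N/5$ entries. Group the keys of $U$ recursively, with range $K$, using fuel $0$ if the call fails and fuel $d-1$ if not. Call the result $R'$.
\item \emph{Assemble.} Return $G$, where $G[j]$ lists the entries other than $\bot$ among $F[2o_j],\dots,F[2(o_j+\ell_j)-1]$, followed by the items $U[q]$ for $q$ in $R'[j]$.
\end{enumerate}
\hrule
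\caption{Grouping by reads alone. Every step consists of $\kw{build}$s, prefix sums, filters, and recursive calls. Failure affects only the running time.}
\label{fig:group}
\end{figure}

\subsection{Details}

\subsubsection{Seeds}

A seed is an array of nonnegative integers, called \emph{words}. An integer cursor marks the first unreserved word. It is passed to each call, which returns it advanced. A core call reserves all of its own words before it recurs, and each of its draws uses a different, predetermined position in that block. The block is long enough: a core call has $N\ge2/\eta$, so $L=K+20r/\eps\le2N/\eps$ and $r+N+L\le3N/\eps$.

A \emph{draw from $[q]$} is a word reduced modulo $q$. A \emph{random seed of width $w$} has independent words, uniform in $[2^w]$. If $q\le\eps2^w$, a draw lands in any set $B\subseteq[q]$ with probability within $\eps$ of $|B|/q$. Every range we draw from has $q\le2N/\eps$, so it suffices that $2^w\ge2N/\eps^2$.

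Apart from seed words and the cursor, every integer is $O(N+K)$. The algorithm does not pack several keys into a word.

\subsubsection{Fuel}

The \emph{fuel} $d$ limits the depth of core calls, which keeps the span small. With no fuel, the algorithm is a binary radix sort. A \emph{top-level call} on $N$ items uses
\[d_0=1+8\lceil\log_2\log_2(N+4)\rceil .\]

\subsection{Formalization}

Transposition will make many calls, most of them small, and the order produced by one may affect the input of the next. We therefore bound the work of a whole sequence.

\begin{theorem}\label{thm:group}
\textbf{Grouping is correct, parallel, and linear in expected work.}
There is an absolute constant $C_0$ with the following property. Consider a sequence of top-level calls to $\kw{group}$ that share one seed cursor. The number of calls and their inputs may depend on previously reserved words, but on no other words. Suppose that $\Lambda\ge2$, and that for every seed the sum of $N+K$ over the calls is at most $\Lambda$. Then:
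\begin{enumerate}
\item For every seed of length at least $C_0\Lambda$, each call returns a grouping of its input.
\item For every such seed, each call has span $(\log(N+K+2))^{O(1)}$, and the total work is at most $C_0\Lambda\ln\Lambda$.
\item If the seed is also random of width $w$, with $2^w\ge C_0\Lambda$, then the total work has expectation at most $C_0\Lambda$, and exceeds $C_0\Lambda$ with probability at most $e^{-\Lambda/\ln\Lambda}$.
\end{enumerate}
\end{theorem}

We first prove two lemmas about one core call. Let $D$ be the number of distinct entries of $\tau$.

\begin{lemma}\label{lem:decode}
If $R$ is a grouping of $\tau$, then the entries of $F$ other than $\bot$ are exactly $2D$ distinct items, and an item in position $2s$ or $2s+1$ has slot $s$. In particular, $U$ has $N-2D$ entries.
\end{lemma}

\begin{proof}
Call the $D$ items of the form $\kw{lead}[s]$ \emph{leaders}. If $i=\kw{lead}[s]$, then $F[2s]=g[\sigma[i]]$ has slot $\tau[i]=s$. So exactly $D$ even positions are occupied, each by an item of the right slot.

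An occupied odd position $2s+1$ holds a leader of slot $s$, by definition. Conversely, let $i$ be a leader and put $s=\sigma[i]$. Then $\sigma[g[s]]=\tau[i]$ and $\kw{lead}[\tau[i]]=i$, so $F[2s+1]=i$. Hence exactly $D$ odd positions are occupied.

Items of different slots are different. The two items stored for one slot are also different, since $F[2s]\ge a>F[2s+1]$.
\end{proof}

\begin{lemma}\label{lem:fail}
Fix the input of a core call, and suppose that its recursive calls return groupings. Whether it fails depends only on its own reserved words. If these are random of width $w$, with $2^w\ge2N/\eps^2$, it fails with probability at most $3e^{-\eta N}$.
\end{lemma}

\begin{proof}
The counts $c_j$ depend only on the sample. So $\sigma$, $g$, $\tau$, and $D$ depend only on the input and the reserved words, and by Lemma~\ref{lem:decode} the same holds for failure. We expose the three rounds of draws in order. In each round we exclude an event of conditional probability at most $e^{-\eta N}$.

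\emph{Sample.} Let $N_j$ be the number of items with key $j$. For $J\subseteq[K]$ put $N_J=\sum_{j\in J}N_j$ and $c_J=\sum_{j\in J}c_j$. A sampled item has its key in $J$ with probability at least $N_J/N-\eps$. Applying \eqref{eq:hoeffding} to the complementary events gives
\[
\Pr\big[c_J\le r(N_J/N-2\eps)\big]\le e^{-2\eps^2r}\le e^{-2\eta N}.
\]
There are $2^K\le e^{\eta N}$ sets $J$, so we may exclude all these events together. Since $N/r\le20$, we then have $N_J\le20c_J+2\eps N$ for every $J$.

Call the first $\min(N_j,20c_j)$ items of each key $j$ \emph{regular}. Taking $J=\{j:N_j>20c_j\}$ shows that at most $2\eps N$ items are not regular.

\emph{Spread.} Expose the slots of the regular items in order. For a regular item of key $j$, the earlier regular items occupy at most $20c_j\le\eps\ell_j$ slots of its block. It therefore hits one of those slots with conditional probability at most $2\eps$. By \eqref{eq:hoeffding}, at most $3\eps N$ items do so, except with probability $e^{-2\eps^2N}\le e^{-\eta N}$.

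Call the other regular items \emph{good}. Good items have distinct slots, and at most $5\eps N$ items are not good. Now expose the rest of $\sigma$.

\emph{Link.} Let $i_0,\dots,i_{t-1}$ be the good items below $a$, so that $a-5\eps N\le t\le a$. Their slots are distinct. Hence their \emph{partners} $p_q=g[\sigma[i_q]]$ are independent draws from the $N-a\ge3N/4$ items that are at least $a$.

Call $q$ \emph{wasted} if $p_q$ is not good or equals an earlier partner. Given the earlier partners, this has probability at most $(5\eps N+q)/(N-a)+\eps$. Since $t\le N/4$, these bounds sum to at most
\[
\frac{5\eps N}{3}+\frac{(N/4)^2}{2\cdot3N/4}+\frac{\eps N}{4}\le\frac N{24}+2\eps N .
\]
By \eqref{eq:hoeffding}, at most $N/24+3\eps N$ indices are wasted, except with probability $e^{-2\eps^2N}\le e^{-\eta N}$.

The remaining indices have distinct good partners, so their values $\tau[i_q]=\sigma[p_q]$ are distinct. Using $a\ge N/4-1$ and $\eps N\ge1$, we obtain
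\[
D\ge a-5\eps N-\frac N{24}-3\eps N\ge\frac{5N}{24}-9\eps N .
\]
Thus $N-2D\le7N/12+18\eps N<3N/5$, and the call does not fail.
\end{proof}

\begin{proof}[Proof of Claim 1]
For now, treat the seed as infinite. We use induction on $(d,K)$, ordered lexicographically. The base and halving cases are immediate. In a core call, Lemma~\ref{lem:decode} shows that each item occurs exactly once in $F$ and $U$ together. An item in $F$ is stored at its own slot, which lies in the block of its key. The items of $U$ are grouped by the third recursive call. So step~6 returns a grouping.

In a core call on $\nu$ items, the recursive calls with positive fuel have at most
\[
\lceil\nu/20\rceil+\lfloor\nu/4\rfloor+3\nu/5\le0.91\,\nu
\]
items in total. This holds whether or not the call fails. Halving preserves the number of items, and a call without fuel never reaches the core. Therefore, below a top-level call on $N$ items,
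\begin{equation}\label{eq:shrink}
\text{the core calls with fuel $d_0-h$ have at most $0.91^hN$ items in total.}
\end{equation}
Summing over $h$ and over the sequence, all core calls together have at most $12\Lambda$ items. They reserve at most $36\Lambda/\eps$ words, so a seed of that length suffices.
\end{proof}

\begin{proof}[Proof of Claim 2]
By Lemma~\ref{lem:lib}, a base or halving step does $O(N+K)$ work of its own, and a core step does $O(N)$. Each halving multiplies $K$ by at most $2/3$. With positive fuel, halving occurs only when $N<K/\eta$, so a whole run of halvings costs $O(K)$. With no fuel, a call costs $O(K+N\log(2K))$.

The recursive calls of a core call on $\nu$ items have range at most $2\nu/\eps$. We charge their base and halving steps to that core call. The charge is $O(\nu)$ if all three have positive fuel, and $O(\nu\ln\nu)$ otherwise. The second case arises only if the core call fails or has fuel $1$. Since $0.91^8<1/2$, \eqref{eq:shrink} shows that the core calls with fuel $1$ below a top-level call have at most $N/\log_2(N+4)$ items. Their charges sum to $O(N)$.

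Number all core calls of the sequence in the order in which they start. Let call $t$ have $\nu_t\le\Lambda$ items, and let $X_t$ indicate that it fails. We have shown that the total work is
\begin{equation}\label{eq:work}
O(\Lambda+Z),\qquad\text{where } Z=\sum_tX_t\,\nu_t\ln\nu_t\quad\text{and}\quad\sum_t\nu_t\le12\Lambda .
\end{equation}
This is always $O(\Lambda\ln\Lambda)$.

For the span, a top-level call contains at most $3^{d_0}=(\log(N+4))^{O(1)}$ core calls. Each has three recursive calls, and every run of halvings has length $O(\log(N+K+2))$. Each step has span $O(\log^2(N+K+2))$ apart from its recursive calls. Adding the spans of all the steps proves the claim.
\end{proof}

\begin{proof}[Proof of Claim 3]
Let $\mathcal F_t$ be the information in the words reserved by the first $t$ core calls. The existence and input of call $t$ are determined by $\mathcal F_{t-1}$. By Lemma~\ref{lem:fail}, $X_t$ is determined by $\mathcal F_t$, even though call $t$ has not yet finished when call $t+1$ starts inside it. The lemma also gives $\Pr[X_t=1\mid\mathcal F_{t-1}]\le3e^{-\eta\nu_t}$.

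Put $\lambda=\eta/(2\ln\Lambda)$ and $\kappa=\sup_{\nu\ge1}3e^{-\eta\nu/2}\ln\nu$, which is an absolute constant. The quantity $y=\lambda\nu_t\ln\nu_t$ is at most $\eta\nu_t/2$. Using $e^y-1\le ye^y$,
\[
\E\big[e^{X_ty}\mid\mathcal F_{t-1}\big]
\le1+3e^{-\eta\nu_t}\,ye^y
\le1+\kappa\lambda\nu_t
\le e^{\kappa\lambda\nu_t}.
\]
The number of core calls is bounded, so we may condition repeatedly, with absent calls contributing a factor of $1$. This gives $\E\exp(\lambda Z-\kappa\lambda\sum_t\nu_t)\le1$, and hence $\E e^{\lambda Z}\le e^{12\kappa\lambda\Lambda}$. Jensen's inequality gives $\E Z\le12\kappa\Lambda$. Markov's inequality gives
\[
\Pr\big[Z>(12\kappa+2/\eta)\Lambda\big]\le e^{-2\lambda\Lambda/\eta}=e^{-\Lambda/\ln\Lambda}.
\]
Both assertions now follow from \eqref{eq:work}.
\end{proof}

\begin{corollary}\label{cor:scatter}
Given a random seed as in Theorem~\ref{thm:group}, \LC\ computes each of the following in $O(N+K)$ expected work and polylogarithmic span: $\kw{scatter}_k(y)$; the histogram of $k$; the inverse of $k$, if it is a permutation; and the columns, each in unspecified order, of a sparse matrix with $K$ columns given as an array of $N$ entries.
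\end{corollary}

\begin{proof}
Group by key. Then respectively sum $y$ over each group, take its length, take its only item, or look up its entries.
\end{proof}

\section{Transposition}\label{sec:transpose}

Corollary~\ref{cor:scatter} transposes one bulk gather. A general program reads its arrays one entry at a time, through aliases and closures, and we cannot afford to group after each read. Instead we postpone each contribution until the reverse pass reaches the statement that \emph{created} the array. All reads of an immutable value come after its creation, so by then all contributions have arrived. The source program has also paid for the length of the array at that statement.

The same plan works for pairs and closures. It adapts the sparse cotangents and amortization of Smeding and V\'ak\'ar~\cite{chad} and the backpropagators of Pearlmutter and Siskind~\cite{ps}.

\subsection{Details}

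\subsubsection{Cotangents}

One datatype serves as the cotangent of every value:
\[
\delta::=\kw{Zero}\mid\kw{Add}(\delta,\delta)\mid\kw{Leaf}(\dot r)\mid\kw{At}(i,\delta).
\]
A cotangent acts on a value through the partial pairing
\begin{align*}
\dotp{\kw{Zero}}{v}&=0, &
\dotp{\kw{Leaf}(\dot r)}{v}&=\dot r\,v\quad\text{if $v$ is a linear scalar},\\
\dotp{\kw{Add}(\delta,\delta')}{v}&=\dotp{\delta}{v}+\dotp{\delta'}{v}, &
\dotp{\kw{At}(i,\delta)}{v}&=\dotp{\delta}{v_i}\quad\text{if $v$ has a component $v_i$}.
\end{align*}
We say that $\delta$ \emph{fits} $v$ if the pairing is defined. If $v$ contains no linear scalars, every cotangent that fits it pairs with it to $0$.

The \emph{surface} of $\delta$ consists of the nodes that are not strictly below an $\kw{At}$ node. Two library functions consume surfaces.
\begin{itemize}
\item Suppose that $\delta$ fits a linear scalar $v$. Then $\kw{total}(\delta)$ adds up the leaves of $\delta$, so that $\dotp{\delta}{v}=\kw{total}(\delta)\,v$.
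\item Suppose that $\delta$ fits a compound value $v$ of width $K$. Then $\kw{split}(K,\delta)$ lists the $N$ nodes $\kw{At}(i,\delta')$ on the surface, converts the list to an array, and groups it by $i$ with a top-level call to $\kw{group}$. For each $i\in[K]$, it combines the subtrees $\delta'$ of group $i$ with $\kw{Add}$, starting from $\kw{Zero}$. (If $K=0$, it just returns the empty array.) The resulting array $\Delta$ satisfies
\begin{equation}\label{eq:split}
\dotp{\delta}{v}=\sum_{i\in[K]}\dotp{\Delta[i]}{v_i}.
\end{equation}
\end{itemize}
On a surface of $s$ nodes, $\kw{total}$ does $O(s)$ work, and $\kw{split}$ does $O(s+K)$ work outside of $\kw{group}$. Neither looks below the surface.

\subsubsection{Unzipping}

Each definition $f$ yields two definitions, $f.\kw{fwd}$ and $f.\kw{rev}$. They play the roles of the non-linear part and the transposed linear part in~\cite{yolo}.

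The function $f.\kw{fwd}$ runs on \emph{erased} values. The erasure $\er v$ replaces each linear scalar in $v$ by the integer $0$, and each function name $g$ by $g.\kw{fwd}$. The body of $f.\kw{fwd}$ is that of $f$, rewritten by the middle column of Figure~\ref{fig:rules}. It ends by packing its variables into a \emph{tape} of nested pairs. It returns its result together with the backpropagator $\kw{clos}(f.\kw{rev},\text{tape})$.

\subsubsection{Reversing}

The function $f.\kw{rev}$ receives the tape and a cotangent $\delta$. It unpacks the tape, binds $\ddot u:=\kw{Zero}$ for each variable $u$ of $f$, and performs $\ddot u\peq\delta$ for the returned variable $u$. It then runs the right column of Figure~\ref{fig:rules} for the statements of $f$, from last to first. It returns the cotangents of the two parameters.

Here $\ddot u\peq\delta$ binds a \emph{fresh} name to $\kw{Add}(\ddot u,\delta)$, and later code uses that name for $\ddot u$. Bodies are straight-line, so this renaming is static. The loop in the last rule is a recursive library function that carries $\ddot c$ as an argument. The seed and its cursor are passed through every $\kw{split}$ and every backpropagator in execution order. We leave them out of the notation.

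\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Source $z:=s$ & In $f.\kw{fwd}$ & In $f.\kw{rev}$\\
\midrule
$l$, $\kw{op}$, $\kw{length}$ & unchanged & nothing\\
$\dot0$ & $z:=0$ & nothing\\
$x\dotplus y$ & $z:=0$ & $\dot r:=\kw{total}(\ddot z)$; $\ddot x\peq\kw{Leaf}(\dot r)$; $\ddot y\peq\kw{Leaf}(\dot r)$\\
$c*x$ & $z:=0$ & $\ddot x\peq\kw{Leaf}(c*\kw{total}(\ddot z))$\\
$\kw{fst}(x)$ & unchanged & $\ddot x\peq\kw{At}(0,\ddot z)$\\
$\kw{snd}(x)$ & unchanged & $\ddot x\peq\kw{At}(1,\ddot z)$\\
$\kw{index}(a,i)$ & unchanged & $\ddot a\peq\kw{At}(i,\ddot z)$\\
$\kw{select}(b,x,y)$ & unchanged & $\ddot x\peq\kw{select}(b,\ddot z,\kw{Zero})$; $\ddot y\peq\kw{select}(b,\kw{Zero},\ddot z)$\\
$\kw{pair}(x,y)$ & unchanged & $\Delta:=\kw{split}(2,\ddot z)$; $\ddot x\peq\Delta[0]$; $\ddot y\peq\Delta[1]$\\
$\kw{clos}(g,x)$ & $z:=\kw{clos}(g.\kw{fwd},x)$ & $\Delta:=\kw{split}(1,\ddot z)$; $\ddot x\peq\Delta[0]$\\
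$\kw{apply}(c,x)$ & $(z,\beta_z):=\kw{apply}(c,x)$ & $(\delta_0,\delta_1):=\beta_z(\ddot z)$; $\ddot c\peq\kw{At}(0,\delta_0)$; $\ddot x\peq\delta_1$\\
$\kw{build}(n,c)$ & $t_z:=\kw{build}(n,c)$; & $\Delta:=\kw{split}(n,\ddot z)$; for $i=0,\dots,n-1$:\\
& $z:=\kw{map}(\kw{fst},t_z)$ & \quad$(\delta_0,\delta_1):=\kw{snd}(t_z[i])(\Delta[i])$; $\ddot c\peq\kw{At}(0,\delta_0)$\\
\bottomrule
\end{tabular}
\caption{Transposition of \LC. We write $\beta(\delta)$ for the application of a backpropagator.}
\label{fig:rules}
\end{figure}

\subsubsection{Entry Point}

The function $f^\T$ takes $e$, $n$, a seed, and an array $\ddot y$ of $m$ linear scalars. It calls $f.\kw{fwd}$ on $e$ and an array of $n$ zeros. It combines the cotangents $\kw{At}(j,\kw{Leaf}(\ddot y[j]))$ with $\kw{Add}$, starting from $\kw{Zero}$, and passes the result to the backpropagator, which returns some $(\delta_e,\delta_x)$. Finally, it maps $\kw{total}$ over $\kw{split}(n,\delta_x)$.

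The program $\T(P)$ consists of the library and the definitions $f.\kw{fwd}$, $f.\kw{rev}$, and $f^\T$ for each $f$ in $P$. It is again a \LC\ program.

\subsection{Formalization}

\begin{theorem}\label{thm:main}
\textbf{Transposition is correct and preserves expected work.}
There is an absolute constant $C$ with the following property. Let $(f,e,n)$ be an instance of a \LC\ program, with matrix $A\in\R^{m\times n}$ and size $S$. Run $f^\T$ on $e$, $n$, any $\ddot y\in\R^m$, and a seed of length at least $CS$. Then:
\begin{enumerate}
\item For every seed, the run terminates and returns $A^{\mathsf T}\ddot y$.
\item For every seed, it performs at most $CS$ arithmetic operations on reals and linear scalars, and its work is at most $CS\ln S$.
\item For a random seed of width $w$, with $2^w\ge CS$, its work has expectation at most $CS$, and exceeds $CS$ with probability at most $e^{-S/\ln S}$.
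\end{enumerate}
\end{theorem}

Real arithmetic is exact here. In floating point, the seed can change the order of a summation.

A single $\kw{split}$ may be expensive, so we amortize. Let the \emph{weight} $|\delta|$ be the number of nodes of $\delta$, viewed as a tree without sharing, with each $\kw{At}$ node counted twice. Suppose that the surface of $\delta$ has $s$ nodes, of which $N$ are $\kw{At}$ nodes. Then $\kw{split}(K,\delta)$ removes weight $s+N$, and creates $N$ nodes $\kw{Add}$ and $K$ nodes $\kw{Zero}$. Hence
\begin{equation}\label{eq:weight}
s+\sum_{i\in[K]}|\Delta[i]|=|\delta|+K .
\end{equation}
We treat the seed as infinite until the proof of Claims 2 and 3, which bounds the number of words used.

\begin{lemma}\label{lem:call}
Let $e$ and $x$ be arbitrary values, and suppose that $f(e,x)$ returns $v$ with work $W$. Then $f.\kw{fwd}(\er e,\er x)$ returns a pair $(\er v,\beta)$ with work $O(W)$. For every seed and every $\delta$ that fits $v$, the call $\beta(\delta)$ returns cotangents $\delta_e$ and $\delta_x$ that fit $e$ and $x$. They satisfy
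\begin{align}
\dotp{\delta_e}{e}+\dotp{\delta_x}{x}&=\dotp{\delta}{v},\label{eq:adjoint}\\
Q+|\delta_e|+|\delta_x|&\le|\delta|+7W-4,\label{eq:amortized}
\end{align}
where $Q$ is the total size of the surfaces passed to $\kw{split}$ and $\kw{total}$ during $\beta(\delta)$, including its nested calls.
\end{lemma}

\begin{proof}
We use induction on $W$. Let the body have $p$ statements, and let the calls it makes directly have work $W_1,W_2,\dots$, so that $W=1+p+\sum_iW_i$.

\emph{The forward pass.} Statement by statement, each variable of $f$ holds in $f.\kw{fwd}$ the erasure of its source value. For $\kw{apply}$ and $\kw{build}$ this is the induction hypothesis, which also supplies a backpropagator for each call. The added work, including the tape, is $O(1)$ per statement and per call.

\emph{The pairing.} Call a variable \emph{pending} if it is a parameter or if its statement has not yet been reversed. We show that between rules each pending $\ddot u$ fits the source value of $u$, and
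\[
\sum_{u\text{ pending}}\dotp{\ddot u}{u}=\dotp{\delta}{v}.
\]
This holds after initialization, and at the end it is \eqref{eq:adjoint}. Reversing $z:=s$ removes the term $\dotp{\ddot z}{z}$. The operands of $s$ are still pending, so it suffices to check that the cotangents added to them fit, and pair to $\dotp{\ddot z}{z}$ in total. This check remains valid when two operands coincide.

If $z$ is an integer, a real, or $\dot0$, the term is $0$. For $x\dotplus y$ and $c*x$, put $\dot r=\kw{total}(\ddot z)$. The required identities are $\dot r(x+y)=\dot rx+\dot ry$ and $\dot r(cx)=(c\dot r)x$. For $\kw{fst}$, $\kw{snd}$, and $\kw{index}$, the identity is the definition of the pairing with $\kw{At}$. For $\kw{select}$, the chosen operand equals $z$ and receives $\ddot z$. For $\kw{pair}$ and $\kw{clos}$, the identity is \eqref{eq:split}.

For $\kw{apply}$ with $c=\kw{clos}(g,e')$, the induction hypothesis gives
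\[
\dotp{\ddot z}{z}=\dotp{\delta_0}{e'}+\dotp{\delta_1}{x}=\dotp{\kw{At}(0,\delta_0)}{c}+\dotp{\delta_1}{x}.
\]
For $\kw{build}$, first use \eqref{eq:split}, and then apply the same calculation to each call $g(e',i)$. The discarded $\delta_1$ fits the integer $i$, so it contributes $0$.

\emph{The weight.} Let $\Phi$ be the total weight of the pending cotangents plus the size of the surfaces consumed so far. Initialization gives $\Phi=|\delta|+p+3$.

Every rule consumes, moves, or discards $\ddot z$, and none copies it. In particular, exactly one of the two $\kw{select}$s returns it. Set aside the effect of nested backpropagators for a moment. By inspection and \eqref{eq:weight}, each rule other than $\kw{build}$ then increases $\Phi$ by at most $4$. The rule for $\kw{build}$ increases it by at most $4$ per call: one for the $\kw{Zero}$ created by $\kw{split}$, two for the $\kw{At}$, and one for the $\kw{Add}$.

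By induction, the backpropagator of the $i$th call increases $\Phi$ by at most $7W_i-4$. At the end, therefore,
\[
\Phi\le|\delta|+3+5p+7\sum_iW_i\le|\delta|+7W-4 ,
\]
which is \eqref{eq:amortized}.
\end{proof}

\begin{proof}[Proof of Claim 1]
Apply Lemma~\ref{lem:call} to $f(e,\dot x)$. We have $\er e=e$, and $\er{\dot x}$ is an array of $n$ zeros whatever the entries of $\dot x$. So the lemma describes the same run of $f^\T$ for every $\dot x$. Let $\ddot x$ be the array which that run returns, and let $\delta$ be its initial cotangent. Since $e$ contains no linear scalars, $\dotp{\delta_e}{e}=0$. By \eqref{eq:split} and \eqref{eq:adjoint},
\[
\sum_i\ddot x[i]\,\dot x[i]=\dotp{\delta_x}{\dot x}=\dotp{\delta}{A\dot x}=\sum_j\ddot y[j]\,(A\dot x)[j].
\]
This holds for all $\dot x$, so $\ddot x=A^{\mathsf T}\ddot y$.
\end{proof}

\begin{proof}[Proof of Claims 2 and 3]
The initial cotangent has weight $4m+1$. By \eqref{eq:weight}, the final $\kw{split}$ and $\kw{total}$s consume surfaces of total size at most $|\delta_x|+n$. Together with \eqref{eq:amortized}, this bounds the total size of all surfaces consumed by $7W+4m+n$.

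Each width passed to $\kw{split}$ is at most $2$ for a source statement, or is the number of calls made by a source $\kw{build}$, or is the final $n$. The widths therefore sum to at most $2W+n$. Both bounds hold for every seed.

Apart from $\kw{split}$ and $\kw{total}$, the reverse pass does $O(1)$ work per source statement and per source call. So all work outside of $\kw{group}$ is $O(S)$. This includes all arithmetic on reals and linear scalars, because $\kw{group}$ handles only integers.

The number of items in each call to $\kw{group}$ is at most the size of the corresponding surface. Thus the sum of $N+K$ over these calls is at most $\Lambda=9S$. The calls share one cursor, and no other code reads the seed. Theorem~\ref{thm:group} now gives the bounds on seed length and work. Its tail bound is at most $e^{-S/\ln S}$, because $t/\ln t$ increases for $t\ge3$.
\end{proof}

\section{Automatic differentiation}\label{sec:ad}

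Forward differentiation $\J$ is the standard dual-number transformation. It applies to programs with no linear statements, and replaces each real by a pair of a real and a linear scalar. A real literal $l$ becomes $(l,\dot0)$. A real-valued primitive becomes
\[
\big(\kw{op}(x,y),\ \partial_1\kw{op}(x,y)*\dot x\dotplus\partial_2\kw{op}(x,y)*\dot y\big),
\]
with one term for each real operand. An integer-valued primitive ignores the tangents of its operands. All other statements are unchanged. We assume that each $\partial_j\kw{op}$ is given by a fixed piece of straight-line code.

Call a terminating run \emph{regular} if two conditions hold at the operands it encounters. Every real-valued primitive is defined nearby and is differentiable in its real operands, with the supplied partial derivatives. Every integer-valued primitive is locally constant in its real operands. For a comparison, the second condition excludes a tie.

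\begin{corollary}\label{cor:ad}
\textbf{Reverse mode needs no indexed writes.}
Let $F$ be a \LC\ program with no linear statements. There is a \LC\ program $F'$ with the following property. Suppose that $F$ has a regular run of work $W$ on an array $x\in\R^n$, returning an array of $m$ reals, and let $S=W+n+m+2$. Then, given $x$, $u\in\R^m$, and a seed, $F'$ returns $\partial F(x)^{\mathsf T}u$. The requirements on the seed and the bounds on work are those of Theorem~\ref{thm:main}, with a constant that depends only on the derivative rules.
\end{corollary}

\begin{proof}
By regularity and induction along the run, all inputs near $x$ execute the same statements and compute the same integers. Near $x$, then, $F$ is one fixed composition of primitives. By the chain rule, $\J(F)$ computes its directional derivatives.

Let $f(x,\dot x)$ pair the entries of $x$ with those of $\dot x$, call $\J(F)$, and return the tangents of the result. Then $(f,x,n)$ is an instance with matrix $\partial F(x)$, and its size lies between $S$ and $O(S)$. Apply Theorem~\ref{thm:main}, and obtain $F'$ from $f^\T$ by replacing the three linear statements with the corresponding real arithmetic.
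\end{proof}

The program $F'$ has no linear statements and uses no new construct. It can be passed to $\J$ and $\T$ again without any further rules.

\section{Code size}

Let $|P|\ge1$ be the number of definitions and statements in $P$.

\begin{theorem}
\textbf{Differentiation and transposition preserve size up to a constant factor.}
We have $|\T(P)|=O(|P|)$, with an absolute constant. For programs with no linear statements, $|\J(P)|=O(|P|)$, with a constant that depends on the derivative rules.
\end{theorem}

\begin{proof}
Each rule emits a bounded number of statements, and no function body is inlined. For a body of $p$ statements, packing the tape, unpacking it, and initializing the cotangents take $O(p+1)$ statements. Each entry point has constant size. The library does not depend on $P$.
\end{proof}

\section{Related work}

The decomposition of reverse mode that we follow is due to Radul et al.~\cite{yolo}. For straight-line programs, their theorem is deterministic and preserves work up to an additive correction, in a model where moving data is free. Ours gives up those two properties in exchange for recursion, closures, and data-dependent indexing, with every step charged. Backpropagators, and the treatment of a closure's cotangent as that of its environment, come from Pearlmutter and Siskind~\cite{ps}.

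The closest work on complexity is Efficient CHAD~\cite{chad}. It represents an array cotangent as a bag of index--value pairs with constant-time concatenation. It also pays for additions by observing that cotangents are used affinely. Section~\ref{sec:transpose} uses both ideas. But a bag must eventually become an array, and that step is a scatter. Theorem~\ref{thm:group} is what allows it to happen inside the source language. Efficient CHAD also uses mutation to handle nested scopes with a uniform constant, a separate issue that we do not address (Section~\ref{sec:cost}).

Dual-number reverse AD~\cite{krawiec,dual} likewise uses mutable arrays to reach constant overhead, and its extension to array programs includes a scatter primitive~\cite{dualarrays}. Dex~\cite{dex} and Futhark~\cite{futhark} expose restricted forms of accumulation. Bernstein et al.~\cite{atl} obtain cheap gradients in a pure tensor language by restricting to affine indexing and using a cost model that accounts for sparsity.

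The difficulty of computing histograms functionally is older than these systems, and led Wadler to propose a dedicated array operation~\cite{wadler}. Pippenger~\cite{pippenger} proved that strict pure Lisp is slower than impure Lisp on an on-line symbolic problem. Our result is consistent with his. Our language has arrays, our scatters are batched, and we give no general simulation of mutation.

The grouping algorithm combines three known ideas. Identity~\eqref{eq:batch} is Montgomery's~\cite{montgomery}. Storing one endpoint for a chain of function values, joined by a random map, is the basis of Hellman's time--memory tradeoff~\cite{hellman} and of its extension to arbitrary functions by Fiat and Naor~\cite{fiatnaor}. Our links are chains of length two. Sizing buckets from a sample and assigning items to random slots goes back to Rajasekaran and Reif~\cite{rr}, and underlies parallel semisorting~\cite{gu,dong}. Those sorting algorithms then \emph{write} each item to its place. The new step here is to use chains to reduce the number of items that must be written, and to recur until there are none.

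\section{Discussion and future work}

\textbf{Determinism.}
Only $\kw{group}$ reads the seed, so a deterministic linear-work grouping routine would make Theorem~\ref{thm:main} deterministic. Conversely, a deterministic version of that theorem, applied to $\kw{gather}_k$, would give a deterministic linear-work scatter. We do not know whether either exists.

\textbf{Constants.}
We chose the parameters to keep the proof short. The core is not even entered below $1.6\times10^8$ items, and a hardware scatter will be far faster. Our results show that, in expectation, what accumulation effects and scatter primitives save in work is a constant factor. They do not suggest removing those features from practical systems.

\textbf{Order.}
Our groups are not sorted by item number. A stable version would make floating-point results independent of the seed, and would give linear-work radix sorting for keys of polynomial size.

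\textbf{Parallelism.}
Grouping has polylogarithmic span, so bulk gathers transpose to parallel code. The general transformation traverses cotangents and runs backpropagators sequentially, and we claim no span bound for it.

\textbf{Types.}
\LC\ guarantees linearity by keeping linear scalars opaque, and checks shapes at run time. A static discipline would have to express when a cotangent fits a value. This is a form of the dependent typing problem raised in~\cite{yolo}.

\section{Conclusion}

A pure higher-order array language with only tabulation, indexing, and length can express its own transposes, and hence its own gradients, with constant expected overhead. Two facts make this possible. The updates of a reverse pass can wait until it reaches the creation of the value being updated. A batch of updates can then be carried out by reads, because one scatter, suitably composed, locates more items than it moves.

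\end{document}
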